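# Exact information maximization for linear bandit games

Claude

*Autonomous unpublished manuscript*

## Abstract

Information maximization plays a bandit game by pulling the arm that reveals the most about the largest mean reward. Its objective contains no reward term. An approximation of this rule is known to be asymptotically optimal for independent arms, but its behaviour with correlated arms has remained open. We analyse the exact rule in finite-armed Gaussian linear bandits and find a sharp transition, governed by one geometric quantity $\gamma$ from Elfving's theory of optimal design. If $\gamma>1$, the regret is logarithmic, and the evidence collected in favour of the best arm is asymptotically exactly the amount required by the Graves–Lai bound. If $\gamma<1$, the best arm is pulled only finitely many times. Nonnegative means or an intercept guarantee $\gamma>1$, so one extra feature gives logarithmic regret on every such bandit with a unique best arm. For models with an intercept, we also determine the exact second-order rate at which any strategy can learn the largest mean. With independent arms, the optimal allocation for this learning problem is that of Lai and Robbins.

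## 1 Introduction

Most bandit algorithms weigh information against reward. Information-directed sampling does so explicitly, through the ratio of a squared expected regret to an information gain (Russo and Van Roy, 2014). Reddy et al. (2016) proposed dropping the reward altogether and greedily reducing the entropy of the largest mean. They argued heuristically that this attains the bound of Lai and Robbins (1985). Barbier-Chebbah et al. (2023) proved it for AIM, a closed-form approximation of the rule for independent Gaussian arms.

The main appeal of the principle is that it makes sense in any model, including those where one arm carries information about another. In linear bandits, optimistic algorithms can be arbitrarily far from optimal, and Lattimore and Szepesvári (2017) named the approach of Reddy et al. as a possible remedy. Barbier-Chebbah et al. (2023) also expected it to work there. Barbier-Chebbah et al. (2025) then observed that opposite arms are equally informative, concluded that the objective does not transfer directly, and studied a modified rule numerically. The asymptotically optimal algorithms for linear bandits use estimated rewards explicitly (Lattimore and Szepesvári, 2017; Kirschner et al., 2021).

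In Bayesian optimization, the same objective underlies max-value entropy search (Wang and Jegelka, 2017). Its variant that also targets the identity of the best arm underlies joint entropy search (Hvarfner et al., 2022; Tu et al., 2022). Regret bounds exist for a randomized one-sample surrogate (Takeno et al., 2024). Takeno (2026) lists guarantees for entropy search, and cumulative regret bounds for one-step lookahead rules, as open problems.

**Contributions.** We determine when learning the optimal value forces an agent to earn it. Theorem 1 treats both objectives, with the exact mutual information and no forced exploration or tuning. It gives a dichotomy between logarithmic regret and permanent abandonment of the best arm, and covers all configurations of arms outside a null set. The favourable side includes the standard counterexample to optimism, where information maximization wins by an unbounded factor. Theorem 2 concerns arbitrary strategies in models with an intercept. It shows that regret is controlled by the missing information about the largest mean, and computes the least possible amount of missing information.

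**Organization.** Section 2 describes the game and Section 3 the decision rule and its geometry. Section 4 states the dichotomy, and Section 5 gives examples. Section 6 treats arbitrary strategies. All proofs are in the appendices.

## 2 Setting

The arms $x_1,\dots,x_K$ are distinct nonzero vectors spanning $\mathbb R^d$, with $d\ge2$. In round $t$, the agent pulls arm $a_t$ and observes $\mu_{a_t}$ plus independent $\mathcal N(0,1)$ noise, where $\mu_k=\langle x_k,\theta\rangle$ and $\theta$ is unknown. Every policy starts by pulling each arm once. We write $\mathcal F_t$ for the history and $N_k(t)$ for the number of pulls of arm $k$ after $t$ rounds.

We assume that the best arm is unique and label it $1$. The gaps $\Delta_k=\mu_1-\mu_k$, $k\neq1$, have minimum $\Delta_{\min}$ and maximum $\Delta_{\max}$. For an allocation $n\ge 0$, let $|n|=\sum_{k\ne1}n_k$. The number of suboptimal pulls and the regret are

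$$M_T=|N(T)|,\qquad R_T=\sum_{k\ne1}\Delta_k\,\mathbb E N_k(T).$$

The *evidence* that an allocation $\alpha$ provides for arm 1 is

$$J(\alpha)=\inf\Big\{\tfrac12\sum_{k\ne1}\alpha_k\langle x_k,h\rangle^2:\ \langle x_1,h\rangle=0,\ \langle x_j,h\rangle\ge\Delta_j\text{ for some }j\ne1\Big\}.\tag{1}$$

This function is homogeneous, nondecreasing and upper semicontinuous on the orthant, hence continuous. A policy with subpolynomial regret on every instance must satisfy $\liminf J(\mathbb EN(T))/\ln T\ge1$ (Graves and Lai, 1997; Lattimore and Szepesvári, 2017). In particular,

$$\liminf_{T\to\infty}\frac{\mathbb EM_T}{\ln T}\ge L:=\inf\{|\alpha|:J(\alpha)\ge1\}>0.\tag{2}$$

## 3 Information maximization strategies

### 3.1 Decision rule

Let $\Sigma(n)=(\sum_kn_kx_kx_k^\top)^{-1}$. Under a flat prior, the posterior after $t\ge K$ rounds is $\mathcal N(\hat\theta_t,\Sigma_t)$, where $\hat\theta_t$ is the least-squares estimate and $\Sigma_t=\Sigma(N(t))$. For a posterior draw $\vartheta$, set

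$$m_k=\langle x_k,\vartheta\rangle,\qquad V=\max_km_k,\qquad A=\arg\max_km_k .$$

Denote the mean and variance of $m_k$ by $\hat\mu_k$ and $s_k^2$. Let $Y_k$ be $m_k$ plus independent $\mathcal N(0,1)$ noise. For a target $W\in\{V,(A,V)\}$, the rule is

$$a_{t+1}\in\arg\max_k I_k,\qquad I_k=I(W;Y_k),\tag{3}$$

where the mutual information is computed under the current posterior and ties are broken by any fixed rule.

With $W=V$, this is the exact policy that AIM approximates (Barbier-Chebbah et al., 2023). The target $(A,V)$ is also close in spirit to AIM, which adds up the entropy contributions of the arms and drops their cross terms.

### 3.2 Body and tail of the information gain

Following Barbier-Chebbah et al. (2023), it helps to think of the gain as a body term plus a tail term. Appendix A makes this rigorous. Suppose that the posterior favours arm 1, and let

$$\beta_k=\frac{x_k^\top\Sigma_tx_1}{s_1^2}$$

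be the regression coefficient of $m_k$ on $m_1$. The body term is about $\beta_k^2s_1^2/2$ and measures what arm $k$ reveals about $\mu_1$. The tail term comes from the small probability that another arm is best.

With independent arms, $\beta_k=0$ for $k\ne1$, so only the tail can motivate a suboptimal pull. With correlated arms, $|\beta_k|$ can exceed 1. A poor arm then measures $\mu_1$ better than arm 1 does.

### 3.3 The Elfving index and the information deficit

Let $\mathcal U=\{u:\langle x_1,u\rangle=1\}$. Define the *Elfving index*

$$\gamma=\min\Big\{\sum_{k\ne1}|c_k|:\ x_1=\sum_{k\ne1}c_kx_k\Big\},\qquad\text{so that}\qquad \frac1\gamma=\min_{u\in\mathcal U}\max_{k\ne1}|\langle x_k,u\rangle| .\tag{4}$$

Here $\min\emptyset=\infty$, and the second identity is linear programming duality. Thus $\gamma>1$ exactly when $x_1$ lies outside the convex hull of $\{\pm x_k:k\ne1\}$. By Elfving's theorem (1952), $\gamma^2/T$ is the least variance of a linear unbiased estimate of $\mu_1$ from a fractional allocation of $T$ pulls to the other arms.

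Define the *information deficit* of an allocation by

$$D(n)=\sup_{u\in\mathcal U}\sum_{k\ne1}n_k\big(1-\langle x_k,u\rangle^2\big).\tag{5}$$

For positive $n$, the supremum is attained at $u=\Sigma(n)x_1/x_1^\top\Sigma(n)x_1$, which does not depend on $n_1$. For $n=N(t)$, this vector satisfies $\langle x_k,u\rangle=\beta_k$, and

$$1/s_1^2=t-D(N(t)).\tag{6}$$

So $D$ is the precision on $\mu_1$ that is lost by not always pulling arm 1. With $\rho=1-\gamma^{-2}$, identity (4) gives

$$\rho\,|n|\le D(n)\le|n| .\tag{7}$$

## 4 Regret bound

Set $\kappa=2+\ln K+\Delta_{\max}^2$. Let $\Lambda=L$ if $W=(A,V)$, and $\Lambda=L(L+2)$ if $W=V$.

**Theorem 1.** *Run rule (3) with either target.*

*(i) If $\gamma>1$, there is a constant $C$, depending only on the arms and $\theta$, such that for all $T\ge K$,*

$$\rho\,\mathbb EM_T\le\mathbb ED(N(T))\le66\,\kappa\Lambda\ln T+C .\tag{8}$$

*In particular, $R_T=O(\ln T)$. Moreover, almost surely,*

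$$\lim_{T\to\infty}\frac{J(N(T))}{\ln T}=1.\tag{9}$$

*(ii) If $\gamma<1$, then almost surely arm 1 is pulled finitely many times. In particular, $\liminf R_T/T\ge\Delta_{\min}$.*

We say that the model *has an intercept* if some vector $\iota$ satisfies $\langle x_k,\iota\rangle=1$ for all $k$.

**Corollary 1.** *If all means are nonnegative, then $R_T\le66\mu_1\kappa\Lambda\ln T+O(1)$. If the model has an intercept, then $R_T\le66\Delta_{\max}\kappa\Lambda\ln T+O(1)$. Hence rule (3), run on the features $(1,x_k)$ within their span, has logarithmic regret on every instance of Section 2.*

*Proof.* Take $b=\mu_1$ and $u=\theta/b$ in the first case. Take $b=\Delta_{\max}$ and $u=\iota+(\theta-\mu_1\iota)/b$ in the second. Then $u\in\mathcal U$ and $\langle x_k,u\rangle=1-\Delta_k/b\in[0,1)$ for $k\ne1$. So $\gamma>1$ by (4), and $\sum_{k\ne1}n_k\Delta_k\le bD(n)$ by (5). ∎

**Sketch of the proof of Theorem 1.** A pull of arm $a$ increases the deficit by about $1-\beta_a^2$. The rule accepts this loss only if the tail term pays for it, that is, only if arm $a$ discriminates against the plausible alternatives. A supermartingale shows that such pulls reduce the posterior probability of error exponentially fast. They stop once this probability is of order $1/t$, so the deficit is $O(\ln T)$. By (7), this bounds all suboptimal pulls, including those made only to measure $\mu_1$. If $\gamma<1$, then (4) shows that some arm always has $|\beta_k|\ge1/\gamma>1$, and arm 1 is eventually never the most informative.

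By (9), the rule asymptotically collects exactly the evidence that a uniformly good policy needs. By (2) and (8), with the joint target it makes at most $66\kappa/\rho$ times the unavoidable number of suboptimal pulls, to leading order. We do not claim that it attains the optimal regret constant. It prices arms by the information they forgo, and these prices need not be proportional to the gaps. Note also that adding an intercept may increase $L$.

## 5 Examples

**The counterexample to optimism.** Take $\theta=x_1=(1,0)$, $x_2=(0,1)$ and $x_3=(1-\epsilon,c\epsilon)$, with $c\ge1$ and $\epsilon$ small. Lattimore and Szepesvári (2017) consider consistent optimistic algorithms whose confidence sets lie in ellipsoids of squared radius $O(\ln T)$. For a suitable $c$, such an algorithm has $\limsup R_T/\ln T=\Omega(1/\epsilon)$.

Here $J(\alpha)=(\alpha_2+c^2\epsilon^2\alpha_3)/(2c^2)$, so $L=2c^2$. The means are nonnegative. Corollary 1 therefore bounds $\limsup R_T/\ln T$ for rule (3) by a constant independent of $\epsilon$.

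**The transition.** Take $\theta=x_1=(1,0)$, $x_2=(-c,1)$ and $x_3=(-c,-1)$, with $c>0$. Then $\gamma=1/c$. The regret is logarithmic for $c<1$. For $c>1$, the gaps are larger, yet the best arm is abandoned forever.

Greediness is not the cause of this failure. When $\gamma<1$, an allocation with $|n|=o(T)$ gives precision $(1+o(1))T$ on $\mu_1$, while Elfving's design gives the larger precision $T/\gamma^2$.

## 6 Extension to arbitrary strategies

We now show that the link between information and regret is a property of the objective itself. Let $\Theta^\circ$ be the set of parameters with a unique best arm, and let $\mu^*(\theta)$ be the largest mean.

For each horizon $T$, a *strategy* specifies a policy and a density $f_T$ on $\mathbb R$ computed from the history. It is scored by $-\ln f_T(\mu^*(\theta))$. Under a prior, the best achievable average score is the expected posterior entropy of $V$. An oracle that always pulls the best arm and reports its Gaussian posterior has expected score $\frac12\ln(2\pi e/T)$. We define the rescaled excess and the least feasible deficit by

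$$\mathcal E_T(\theta)=2T\Big(\mathbb E_\theta\big[-\ln f_T(\mu^*(\theta))\big]-\tfrac12\ln\tfrac{2\pi e}{T}\Big),\qquad D^*(\theta)=\inf\{D(\alpha):J(\alpha)\ge1\}.$$

Here $D$ and $J$ refer to the best arm at $\theta$. A strategy is *uniformly good* if $\mathcal E_T\le T^{o(1)}$ uniformly on compact subsets of $\Theta^\circ$. This condition does not involve regret.

**Theorem 2.** *Suppose that the model has an intercept.*

*(a) Let $\Pi$ be a prior whose density is the square of a smooth function, compactly supported in the region where arm 1 is uniquely best. Every strategy satisfies*

$$\int\mathcal E_T\,d\Pi\ \ge\ D(\bar n)-C_\Pi\ \ge\ \rho\int\mathbb E_\theta M_T\,d\Pi-C_\Pi,\qquad \bar n=\int\mathbb E_\theta N(T)\,d\Pi,$$

*where $\rho>0$, and $C_\Pi$ depends only on $\Pi$ and the arms.*

*(b) Every uniformly good strategy satisfies, for all $\theta\in\Theta^\circ$,*

$$\lim_{r\to0}\liminf_{T\to\infty}\sup_{\|\theta'-\theta\|\le r}\frac{\mathcal E_T(\theta')}{\ln T}\ge D^*(\theta).$$

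*(c) For every $\epsilon>0$, some strategy satisfies $\mathcal E_T(\theta)\le(D^*(\theta)+\epsilon+o(1))\ln T$, uniformly on compact subsets of $\Theta^\circ$.*

In this local minimax sense, the best score for learning the largest mean is

$$\frac12\ln\frac{2\pi e}{T}+\big(D^*(\theta)+o(1)\big)\frac{\ln T}{2T}.$$

With independent arms, $D(\alpha)=|\alpha|$ and $J(\alpha)=\min_{k\ne1}\alpha_k\Delta_k^2/2$. The unique minimizer defining $D^*$ is then $\alpha_k=2/\Delta_k^2$, the Lai–Robbins allocation. This explains why an objective with no reward term can give the optimal regret constant in the classical game.

## 7 Conclusion

Away from the critical case, information about the optimal value is a valid proxy for reward in linear bandits exactly when the best arm is the best instrument for measuring its own mean. An intercept always ensures this. Our results assume Gaussian noise and a unique best arm, and the additive constants depend on the instance. The critical case $\gamma=1$ and the sharp constant in (8) remain open.

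## References

- Barbier-Chebbah, A., Vestergaard, C. L., Masson, J.-B., and Boursier, E. (2023). Approximate information maximization for bandit games. arXiv:2310.12563.
- Barbier-Chebbah, A., Vestergaard, C. L., and Masson, J.-B. (2025). Information maximization for a broad variety of multi-armed bandit games. arXiv:2503.15962.
- Ben-Tal, A. and Teboulle, M. (1990). A geometric property of the least squares solution of linear equations. *Linear Algebra Appl.* 139.
- Brascamp, H. J. and Lieb, E. H. (1976). On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.* 22.
- Efroimovich, S. Yu. (1979). Information contained in a sequence of observations. *Probl. Inf. Transm.* 15.
- Elfving, G. (1952). Optimum allocation in linear regression theory. *Ann. Math. Statist.* 23.
- Graves, T. L. and Lai, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* 35.
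- Hvarfner, C., Hutter, F., and Nardi, L. (2022). Joint entropy search for maximally-informed Bayesian optimization. *NeurIPS*.
- Kirschner, J., Lattimore, T., Vernade, C., and Szepesvári, C. (2021). Asymptotically optimal information-directed sampling. *COLT*.
- Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- Lattimore, T. and Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Reddy, G., Celani, A., and Vergassola, M. (2016). Infomax strategies for an optimal balance between exploration and exploitation. arXiv:1601.03073.
- Russo, D. and Van Roy, B. (2014). Learning to optimize via information-directed sampling. *NeurIPS*.
- Stam, A. J. (1959). Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inf. Control* 2.
- Takeno, S. (2026). Towards regret guarantees for one-step lookahead Bayesian optimization. arXiv:2606.00956.
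- Takeno, S., Inatsu, Y., Karasuyama, M., and Takeuchi, I. (2024). Posterior sampling-based Bayesian optimization with tighter Bayesian regret bounds. *ICML*.
- Tu, B., Gandy, A., Kantas, N., and Shafei, B. (2022). Joint entropy search for multi-objective Bayesian optimization. *NeurIPS*.
- Walker, S. (2004). New approaches to Bayesian consistency. *Ann. Statist.* 32.
- Wang, Z. and Jegelka, S. (2017). Max-value entropy search for efficient Bayesian optimization. *ICML*.

# Appendix

## A Estimates on the exact information gain

We use $P,E$ for the posterior and $\mathbb P,\mathbb E$ for the true law. The standard normal density and upper tail are $\phi$ and $\bar\Phi$. Positive constants $c,C$ may depend on the instance and on parameters already fixed. Set

$$\xi_k=m_k-\hat\mu_k,\quad\omega_k=\xi_k-\beta_k\xi_1,\quad B=\{A\ne1\},\quad q=P(B),$$

$$G_k=E[\xi_k^2\mathbf 1_B],\quad\Gamma=s_1^2+q,\quad I^*=\max_kI_k,\quad\hat\Delta_k=\hat\mu_1-\hat\mu_k .$$

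The residual $\omega_k$ is independent of $\xi_1$. For $y\ge0$, let $\psi(y)=\frac12(y-\ln(1+y))$, which is increasing and at least $y^2/(4(1+y))$.

Data processing gives $I_k\le s_k^2/2$, and $s_k^2\le1/N_k\le1$. For any function $W'$ of $W$, and any event $F$ determined by $V$ with $E[\xi_k^2\mid F]\ge s_k^2$,

$$I_k\ge\frac{E\big[E[\xi_k\mid W']^2\big]}{2(1+s_k^2)},\qquad I_k\ge P(F)\,\psi\Big(\frac{E[\xi_k^2\mid F]-s_k^2}{1+s_k^2}\Big).\tag{10}$$

Indeed, mutual information is the average divergence from the conditional law of $Y_k$ to its Gaussian marginal. For a given mean, or a given second moment about $\hat\mu_k$, this divergence is minimized by a Gaussian law.

We also use the following consequence of the inequality of Brascamp and Lieb (1976): conditioning a Gaussian vector on a convex set of positive probability does not increase the variance of any linear form. It applies to the cones $\{A=j\}$. Cones of zero volume are omitted from all sums.

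### A.1 Bounds valid for every posterior

**Lemma 1.** *There is $\chi\ge1$, depending only on the arms, such that $|\sum_kn_ky_k\,x_j^\top\Sigma(n)x_k|\le\chi\|y\|_\infty$ for all positive $n$, all $y\in\mathbb R^K$ and all $j$. Moreover, $|\beta_j|\le\chi$.*

*Proof.* This argument is classical (Ben-Tal and Teboulle, 1990). By Cramer's rule and the Cauchy–Binet formula, $\Sigma(n)\sum_kn_ky_kx_k$ is a convex combination of the solutions of the invertible $d\times d$ subsystems of $\langle x_k,z\rangle=y_k$. There are finitely many such subsystems, which proves the first claim. For the second, take $y=(1,0,\dots,0)$ and let $n_1\to\infty$. Then $\beta_j$ is unchanged and $n_1s_1^2\to1$. ∎

**Lemma 2.** *Let $p_0=\bar\Phi(\sqrt{2K})$.*

*(a) If $P(V\ge v)\le p_0$ and $k$ maximizes $P(m_k\ge v)$, then $I_k\ge P(V\ge v)\,\psi((v-\hat\mu_k)^2/4K)$.*

*(b) For every $h>0$, $\ I^*\ge\min\{p_0,P(V\ge\max_j\hat\mu_j+h)\}\,\psi(h^2/4K)$.*

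*Proof.* Let $F=\{V\ge v\}$. Since $P(m_k\ge v)\le p_0$, we have $v-\hat\mu_k\ge\sqrt{2K}s_k$. Since $P(m_k\ge v\mid F)\ge1/K$, we have $E[\xi_k^2\mid F]\ge(v-\hat\mu_k)^2/K$. Now (10) gives (a). For (b), the law of $V$ is continuous, so some $v\ge\max_j\hat\mu_j+h$ has $P(V\ge v)$ equal to the stated minimum. ∎

**Lemma 3.** $I_k\le\frac12\beta_k^2s_1^2+E[\omega_k^2\mathbf 1_B]+2qs_k^2$.

*Proof.* Let $U$ equal $\vartheta$ on $B$ and a fixed symbol elsewhere. Then $W$ is a function of $(\xi_1,U)$, so

$$I_k\le I(\xi_1;Y_k)+I(U;Y_k\mid\xi_1).$$

The first term is at most $\beta_k^2s_1^2/2$. For the second, fix $\xi_1$ and let $r=P(B\mid\xi_1)$. If $r>1/2$, the conditional information is at most $s_k^2/2\le rs_k^2$.

If $r\le1/2$, bound it by the average divergence to a reference law, namely that of $Y_k$ given $\xi_1$ and $B^c$. This divergence vanishes off $B$. Let $\omega'$ have the law of $\omega_k$ given $\xi_1$ and $B^c$, and let $E'$ integrate over $\omega'$, so that $E'\omega'^2\le2s_k^2$. On $B$, convexity bounds the divergence by $\frac12E'(\omega_k-\omega')^2\le\omega_k^2+2s_k^2$. Averaging proves the lemma. ∎

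### A.2 Separated posteriors

Fix $g=\Delta_{\min}/16$. A posterior is *$\eta$-separated* if $s_1\le\eta$ and, for all $k\ne1$, both $\hat\Delta_k\ge g$ and $s_k\le\eta\hat\Delta_k$.

**Lemma 4.** *As $\eta\to0$, the following hold uniformly over $\eta$-separated posteriors.*

*(a) For every $k$,*
$$\frac{\beta_k^2s_1^2}{2(1+s_k^2)}-o(\Gamma)\le I_k\le\frac{\beta_k^2s_1^2}{2}+2G_k+2qs_k^2+o(\Gamma).$$

*(b) The event $F=\{V\ge\hat\mu_1+\sqrt{s_1}\}$ satisfies $P(F\triangle B)=o(\Gamma)$.*

*(c) $I^*\ge c\,\Gamma$.*

*Proof.* First, $0<q\le\sum_{k\ne1}\bar\Phi(\hat\Delta_k/(s_k+s_1))\to0$.

(a) The upper bound follows from Lemma 3, since $\omega_k^2\le2\xi_k^2+2\chi^2\xi_1^2$ and $E[\xi_1^2\mathbf 1_B]\le s_1^2\sqrt{3q}$.

For the lower bound, let $R=q^{-1/8}$ and let $f$ be $V-\hat\mu_1$ clipped to $[-Rs_1,Rs_1]$. Off $B$, $f$ equals $\xi_1$ clipped to the same interval. Hence $Ef^2\le s_1^2(1+R^2q)$. Gaussian integration by parts and Hölder's inequality give

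$$\big|E[\xi_kf]-\beta_ks_1^2(1-2\bar\Phi(R))\big|\le2Rs_1E[|\xi_k|\mathbf 1_B]\le3Rs_1q^{3/4}=s_1\,o(\sqrt q).$$

By Cauchy–Schwarz, $E[E[\xi_k\mid V]^2]^{1/2}\ge|\beta_k|s_1-o(\sqrt\Gamma)$. Now apply (10).

(b) Let $h=\sqrt{s_1}$. On $F\triangle B$, either $|\xi_1|\ge h$, or $|m_k-\hat\mu_1|\le h$ for some $k\ne1$. The first event has probability $o(s_1^2)$.

Let $z_k$ be the probability of the second, and set $r=(\hat\Delta_k-h)/s_k$. For small $\eta$, we have $r\ge1$ and $1/s_k\le2r/g$, so $z_k\le(4h/g)\,r\phi(r)$. If $r^2\ge h^{-1/2}$, this is $o(h^4)=o(s_1^2)$. Otherwise, the inequality $\phi(r)\le2r\bar\Phi(r)$ gives

$$z_k\le\frac{8\sqrt h}{g}\,\bar\Phi(r)\le\frac{8\sqrt h}{g}\big(z_k+q+P(\xi_1\ge h)\big).$$

In both cases, $z_k=o(\Gamma)$.

(c) By (b), $P(F)=q+o(\Gamma)\to0$. Apply Lemma 2(a) with $v=\hat\mu_1+h$. If the maximizing arm is 1, then $P(F)\le K\bar\Phi(h/s_1)=o(\Gamma)$, so $q=o(\Gamma)$. Otherwise, $v-\hat\mu_k\ge g$. In both cases, $I^*\ge q\,\psi(g^2/4K)-o(\Gamma)$. Part (a) also gives $I^*\ge I_1\ge s_1^2/2-o(\Gamma)$. Adding these two bounds proves (c). ∎

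### A.3 Settled posteriors

Call $(\alpha_k)_{k\ne1}$ *strictly feasible* if its entries are positive and $J(\alpha)>1$. The infima defining $L$ and $D^*$ can be restricted to such allocations.

**Lemma 5.** *If $\alpha$ is strictly feasible, there are $\alpha_1,r>0$ such that $\sum_k\alpha_k\langle x_k,\theta''-\theta'\rangle^2\ge2$ whenever $\|\theta'-\theta\|\le r$ and arm 1 is not the unique best arm at $\theta''$.*

*Proof.* Otherwise, take counterexamples with $\alpha_1\to\infty$ and $r\to0$. The differences $\theta''-\theta'$ are bounded because the arms span $\mathbb R^d$. Any limit point $h$ satisfies the constraints in (1) and $\sum_{k\ne1}\alpha_k\langle x_k,h\rangle^2\le2$. This contradicts $J(\alpha)>1$. ∎

A posterior is *$\eta$-settled* if $s_k\le\eta$ and $|\hat\mu_k-\mu_k|\le\eta$ for all $k$. For small $\eta$, it is then $O(\eta)$-separated. Let $\Lambda_\alpha=|\alpha|$ if $W=(A,V)$, and $\Lambda_\alpha=|\alpha|(|\alpha|+2)$ if $W=V$. Define

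$$\delta_{kj}=E[m_k\mid A=j]-\mu_k,\qquad v_k=\sum_{j\ne1}P(A=j\mid B)\min\{\delta_{kj}^2,4\Delta_{\max}^2\}.$$

**Lemma 6.** *Fix a strictly feasible $\alpha$. As $\eta\to0$, uniformly over $\eta$-settled posteriors,*

$$q\le\Lambda_\alpha I^*+o(\Gamma),\qquad G_k\le qv_k+o(\Gamma)\quad(k\ne1).$$

*Proof.* By Lemma 5, $\sum_{k\ne1}\alpha_k\xi_k^2\ge2-\alpha_1s_1$ on $B\cap\{|\xi_1|\le\sqrt{s_1}\}$. With $F$ as in Lemma 4(b), it follows that

$$\sum_{k\ne1}\alpha_kE[\xi_k^2\mathbf 1_{B\cap F}]\ge2q-o(\Gamma).\tag{11}$$

If $W=(A,V)$, then (10) and the Brascamp–Lieb inequality give

$$2(1+s_k^2)I_k\ge\sum_{j\ne1}P(A=j)E[\xi_k\mid A=j]^2\ge G_k-qs_k^2 .$$

Summing with weights $\alpha_k$ and using (11) proves the first claim.

If $W=V$, it suffices to consider sequences of posteriors along which $q/\Gamma$ stays away from zero. Then $P(F)\sim q$, and (11) yields an arm with $E[\xi_k^2\mid F]\ge2/|\alpha|-o(1)$. By (10),

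$$I^*\ge(1-o(1))\,q\,\psi(2/|\alpha|)\ge(1-o(1))\,q/\Lambda_\alpha.$$

For the second claim, let $b=2\Delta_{\max}$. The map $y\mapsto\min\{y^2,b^2\}$ is Lipschitz, and $E[\,|\xi_k-\delta_{kj}|\mid A=j]\le2\eta$ by Brascamp–Lieb. Hence

$$G_k\le qv_k+o(q)+E[\xi_k^2\mathbf 1_{|\xi_k|>b}].$$

The last term is $O(e^{-2\Delta_{\max}^2/s_k^2})$. If $s_1\ge s_k/4$, this is $o(s_1^2)$. Otherwise, $q\ge P(m_k>m_1)\ge\bar\Phi(3\Delta_{\max}/(2s_k))$, and it is $o(q)$. ∎

## B Proof of Theorem 1

The proof uses three auxiliary lemmas, proved in Section B.4. Posterior quantities are evaluated at time $t$, and $a=a_{t+1}$.

### B.1 The logarithmic bound

Assume $\gamma>1$. Fix $\epsilon\in(0,\rho/4)$ and a strictly feasible $\alpha$. We will choose $\eta$ small, and then $\ell_0$ large.

**Step 1: the cost of a pull.** Let $c_t=1-\beta_a^2\le1$. A pull of arm 1 has $c_t=0$ and leaves $D$ unchanged. For $a\ne1$, identity (6) and the Sherman–Morrison formula give

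$$D(N(t+1))-D(N(t))=1-\frac{\beta_a^2}{1+s_a^2-\beta_a^2s_1^2}\le c_t+\frac{\chi^2}{N_a(t)}.\tag{12}$$

Over the suboptimal pulls before $T$, the last terms sum to at most $C(1+\ln M_T)$.

For a separated posterior, Lemma 4 gives $s_1^2/2\le(1+o(1))I^*$. If $s_a$ is also small, it gives $I^*=I_a\le\beta_a^2s_1^2/2+2G_a+o(I^*)$. Therefore

$$c_t\le2G_a/I^*+o(1),\tag{13}$$

where the error vanishes as the separation parameter and $s_a$ tend to zero.

**Step 2: settled rounds.** Let $y_t=(c_t-\epsilon)_+$ if the posterior is $\eta$-settled, and $y_t=0$ otherwise. When $y_t>0$, inequality (13) and Lemma 6 give

$$y_t+\epsilon\le2v_a\,q/I^*+o(1)\le2\Lambda_\alpha v_a+o(1).\tag{14}$$

Now $v_a$ is bounded, $I^*\ge cs_1^2$, and $s_1^2\ge1/t$ by (6). So for small $\eta$,

$$y_t>0\ \Longrightarrow\ q\ge c/t.\tag{15}$$

We control $\sum y_t$ through fractional powers of marginal likelihoods, a device from Bayesian consistency theory (Walker, 2004). Let $Q_j(t)$ be the Lebesgue integral, over the cone where arm $j$ is best, of the likelihood ratio against $\theta$. Then $P(A=j)=Q_j(t)/Z_t$, where

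$$Z_t=(2\pi)^{d/2}(\det\Sigma_t)^{1/2}\exp\big(\tfrac12\|\hat\theta_t-\theta\|^2_{\Sigma_t^{-1}}\big).\tag{16}$$

Set $p=1-1/\kappa\ge1/2$ and $\Psi_t=\sum_{j\ne1}Q_j(t)^p$, so that

$$(qZ_t)^p\le\Psi_t\le K(qZ_t)^p.\tag{17}$$

Let $f$ be the density of $\mathcal N(\mu_a,1)$, and $f_j$ the density of $Y_a$ given $A=j$. Then

$$\mathbb E[Q_j(t+1)^p\mid\mathcal F_t]=Q_j(t)^p\int f_j^pf^{1-p}\le Q_j(t)^p .$$

By Brascamp–Lieb, $f_j$ is within $L^1$ distance $s_a$ of the density of $\mathcal N(\mu_a+\delta_{aj},1)$. In a settled round, subadditivity of $z\mapsto z^p$ and Hölder's inequality therefore give

$$\int f_j^pf^{1-p}\le e^{-p(1-p)\delta_{aj}^2/2}+s_a^p\le1-\frac{\min\{\delta_{aj}^2,4\Delta_{\max}^2\}}{8\kappa}+\eta^p .$$

The last step uses $\kappa\ge\Delta_{\max}^2$ and $e^{-z}\le1-z/2$ on $[0,1]$. Moreover,

$$Q_j(t)^p/\Psi_t\ge P(A=j\mid B)/K^{1-p}\ge P(A=j\mid B)/e.$$

In a settled round we thus have $\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_t(1-v_a/(8e\kappa)+\eta^p)$. Combining this with (14), for $\eta$ small enough we obtain, in every round,

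$$\mathbb E[\Psi_{t+1}\mid\mathcal F_t]\le\Psi_te^{-\lambda y_t},\qquad\lambda=(16e\kappa\Lambda_\alpha)^{-1}.$$

Hence $S_t=(\Psi_t/\Psi_K)\exp(\lambda\sum_{K\le r<t}y_r)$ is a positive supermartingale. By Ville's inequality, $\mathbb E\ln\sup_tS_t\le1$. Also, $(\ln\Psi_K)_+$ is integrable by (16) and (17).

The Cauchy–Binet formula gives

$$cN_1(t)\le\det\Sigma_t^{-1}\le CtM_t^{d-1}.\tag{18}$$

At the last $t<T$ with $y_t>0$, if there is one, (15)–(18) give $-\ln\Psi_t\le\frac32\ln T+d\ln M_T+C$. Since $y_t\le1$, it follows that

$$\sum_{K\le t<T}y_t\le24e\kappa\Lambda_\alpha\ln T+C\ln M_T+\Xi,\tag{19}$$

where $\Xi$ is integrable and does not depend on $T$.

**Step 3: unsettled rounds.** Let $n_\ell=\exp(\ell-\Delta_{\min}\sqrt\ell)$. Let $\ell$ be the least integer at least $\ell_0$ for which the event $\mathcal H_\ell(\min\{g,\eta/2\})$ of Lemma 7 holds. That lemma gives

$$\mathbb En_\ell\le n_{\ell_0}+C\sum_{i\ge1}i^{2K}e^{-\Delta_{\min}\sqrt i}<\infty .$$

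At most $Kn_\ell$ rounds have $N_a(t)\le n_\ell$. We show that $c_t\le\epsilon$ in every other unsettled round.

In such a round, $I^*=I_a\le1/n_\ell$. By Lemma 8, $s_1\le Cn_\ell^{-1/4}$, and the posterior is separated with a parameter that vanishes as $\ell_0\to\infty$. Since it is not $\eta$-settled, the event $\mathcal H_\ell$ forces $s_j\ge\eta/(2\sqrt{2\ell})$ for some $j$. For large $\ell_0$, we get $s_1\le s_j/2$, so $j\ne1$. Since $\hat\Delta_j\le C\sqrt\ell$,

$$q\ge\bar\Phi(2\hat\Delta_j/s_j)\ge e^{-C\ell^2}.$$

Jensen's inequality and the identity $Ee^{\xi_a^2/(4s_a^2)}=\sqrt2$ give

$$G_a\le4s_a^2\,q\ln(\sqrt2/q)\le C\ell^2q/n_\ell .$$

By (13) and Lemma 4(c), $c_t\le\epsilon$ once $\ell_0$ is large enough.

**Step 4: conclusion.** Summing (12) gives

$$D(N(T))\le\sum_{K\le t<T}y_t+\epsilon M_T+C(1+\ln M_T)+Kn_\ell .\tag{20}$$

Insert (19), absorb the terms in $\ln M_T$ into $\epsilon M_T+C$, and use $M_T\le D(N(T))/\rho$. We obtain

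$$(1-2\epsilon/\rho)\,D(N(T))\le24e\kappa\Lambda_\alpha\ln T+\Xi',$$

where $\Xi'$ is integrable and does not depend on $T$. Since $24e<66$, taking $\epsilon$ small and $|\alpha|$ close to $L$ proves (8). It also proves that $M_T=O(\ln T)$ almost surely. ∎

### B.2 The exact amount of evidence

All statements in this subsection hold almost surely. Write $J_t=J(N(t))$. Since $M_t=O(\ln t)$, Lemma 9 applies, and all sufficiently late rounds are settled.

Gaussian conditioning gives

$$J_t=\min_{k\ne1}\frac{\Delta_k^2}{2\operatorname{Var}\omega_k},\qquad\operatorname{Var}(m_k-m_1)=\operatorname{Var}\omega_k+(1-\beta_k)^2s_1^2 .$$

Here $J_t\to\infty$, $J_t=O(\ln t)$ and $s_1^2=O(1/t)$. Also, $q$ is within a factor $K$ of $\max_{k\ne1}P(m_k>m_1)$. The quantity $\|\hat\theta_t-\theta\|^2_{\Sigma_t^{-1}}$ is at most the sum of the squared standardized noise averages of the arms. It is therefore $O(\ln\ln t)$, by the law of the iterated logarithm. With (16)–(18), these facts give

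$$\ln(1/q)=(1+o(1))J_t,\qquad-\ln\Psi_t=p\big(J_t+\tfrac12\ln t\big)+o(\ln t).\tag{21}$$

**Lower bound.** Whenever arm 1 is selected, Lemma 9 gives $q=O(1/t)$. This happened within the last $O(\ln t)$ rounds, and $J_t$ is nondecreasing. Hence $J_t\ge(1-o(1))\ln t$.

**Upper bound.** Fix $\nu\in(0,1/2)$ and use Section B.1 with $\epsilon=\nu\rho/2$. Infinitely many $y_t$ are positive. Otherwise (20) and (7) would keep $M_T$ bounded, contradicting $J_T\to\infty$.

Let $t_1<T$ be the last time with $y_{t_1}>0$. Let $\tau\le t_1$ be the last time with $a_\tau=1$, so that $t_1-\tau=O(\ln t_1)$. By (15) and (21),

$$J_{t_1}\le(1+o(1))\ln t_1.\tag{22}$$

Together with (21) and the lower bound on $J_\tau$, this gives $\ln(\Psi_\tau/\Psi_{t_1})\le o(\ln T)$.

Let $\tau_i$ be the $i$-th time $t\ge K$ with $a_{t+1}\ne1$, which is a stopping time. By Ville's inequality and the Borel–Cantelli lemma, $\sup_{t\ge\tau_i}S_t/S_{\tau_i}\le i^2$ for all large $i$. Since $\tau=\tau_i$ for some $i\le M_T$, we get $\sum_{\tau\le t<T}y_t=o(\ln T)$. With $m=M_T-M_\tau$, inequality (12) yields

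$$D(N(T))-D(N(\tau))\le\tfrac12\nu\rho\,m+o(\ln T).\tag{23}$$

We now bound the same difference from below. Let $u_0$ attain $D(N(\tau))$, and let $u_*$ attain the minimum over $\mathcal U$ in (4). Since $u_0$ does not depend on $N_1$, Lemma 9 at time $\tau-1$ gives $\langle x_k,u_0\rangle^2\le1+o(1)$. By convexity, $u=(1-\nu)u_0+\nu u_*$ satisfies

$$1-\langle x_k,u\rangle^2\ge\nu\rho-o(1)\qquad(k\ne1).$$

On the first $\tau$ pulls, the optimality of $u_0$ shows that replacing it by $u$ in (5) loses exactly $\nu^2\sum_{k\ne1}N_k(\tau)\langle x_k,u_*-u_0\rangle^2$. This is at most $5\nu^2M_T$ for large $T$. Therefore

$$D(N(T))-D(N(\tau))\ge(\nu\rho-o(1))\,m-5\nu^2M_T.$$

Comparing with (23) gives $m\le10\nu M_T/\rho+o(\ln T)$. On the suboptimal arms, $N(T)/\ln T$ is thus eventually within $O(\nu)$ of $N(t_1)/\ln T$. Using (22) and the uniform continuity of $J$ on bounded sets, and letting $\nu\to0$ along a sequence, we obtain $\limsup J_T/\ln T\le1$. This proves (9). ∎

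### B.3 The case $\gamma<1$

By (4), $\max_{k\ne1}\beta_k^2\ge\gamma^{-2}>1$ at all times. If arm 1 were pulled infinitely often, this would contradict Lemma 9. Hence $M_T/T\to1$ almost surely, and bounded convergence gives the claim on the regret. ∎

### B.4 Auxiliary lemmas

These lemmas hold for every value of $\gamma$.

**Lemma 7.** *For $\zeta>0$ and $\ell\ge1$, let*

$$\mathcal H_\ell(\zeta)=\{\,|\hat\mu_k-\mu_k|\le\zeta+s_k\sqrt{2\ell}\ \text{ for all }k\text{ and all }t\ge K\,\}.$$

*Then $\mathbb P(\mathcal H_\ell(\zeta)^c)\le C_\zeta\,\ell^{2K}e^{-\ell}$.*

*Proof.* Let $z_{k,n}$ be the average of the first $n$ noise variables of arm $k$, and let $n_*=\lceil2\chi^2\ell/\zeta^2\rceil$. Outside an event of probability $C_\zeta e^{-\ell}$, we have $|z_{k,n}|\le\zeta/\chi$ for all $k$ and all $n>n_*$. A union bound over $n_*^K$ chi-squared variables with $K$ degrees of freedom gives

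$$\mathbb P\Big(\sum_k\max_{n\le n_*}nz_{k,n}^2>2\ell\Big)\le Cn_*^K\ell^{K/2}e^{-\ell}.$$

Outside these two events, consider

$$\hat\mu_j-\mu_j=\sum_kN_kz_{k,N_k}\,x_j^\top\Sigma_tx_k.$$

The arms with $N_k>n_*$ contribute at most $\zeta$ in absolute value, by Lemma 1. The others contribute at most $s_j\sqrt{2\ell}$, by Cauchy–Schwarz and the identity $\sum_kN_k(x_j^\top\Sigma_tx_k)^2=s_j^2$. ∎

As in the analysis of AIM, the next lemma uses the gap to offset an underestimate of the best arm.

**Lemma 8.** *Let $n_\ell=\exp(\ell-\Delta_{\min}\sqrt\ell)$. For every $\eta>0$ and all sufficiently large $\ell$, the following holds on $\mathcal H_\ell(g)$. Whenever $I^*\le1/n_\ell$, the posterior is $\eta$-separated and $s_1\le Cn_\ell^{-1/4}$.*

*Proof.* Let $b$ maximize $\hat\mu_b$. Lemma 2(b) with $h=s_b$ gives $s_b\le Cn_\ell^{-1/4}$. Hence $|\hat\mu_b-\mu_b|\le2g$ for large $\ell$. The same lemma with $h=g$ gives

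$$P(m_k\ge\hat\mu_b+g)\le C/n_\ell\quad\text{for all }k.\tag{24}$$

Each of the following cases contradicts (24) for large $\ell$.

- Suppose $b\ne1$. Then $\hat\mu_b+g-\hat\mu_1\le s_1\sqrt{2\ell}-12g$. Since $s_1\le1$, the probability for $k=1$ is at least $\bar\Phi(\sqrt{2\ell}-\frac34\Delta_{\min})$. This is much larger than $1/n_\ell$, because $3\sqrt2/4>1$.
- Suppose $b=1$ and $\hat\Delta_k<g$ for some $k\ne1$. Then $\hat\mu_k-\mu_k\ge13g$, so $s_k\sqrt{2\ell}\ge12g$. The probability is at least $\bar\Phi(\sqrt{2\ell}/6)$.
- Suppose $b=1$, $\hat\Delta_k\ge g$ and $s_k>\eta\hat\Delta_k$ for some $k\ne1$. The probability is at least $\bar\Phi(2/\eta)$. ∎

**Lemma 9.** *Almost surely, if arm 1 is pulled infinitely often, then $\max_ks_k\to0$ and $\hat\theta_t\to\theta$. Moreover, along the times $t$ with $a_{t+1}=1$, we have $q=O(s_1^2)$ and $\max_k\beta_k^2\le1+o(1)$.*

*Proof.* Almost surely, for every $\zeta>0$, the event $\mathcal H_\ell(\zeta)$ holds for all large $\ell$. In particular, the estimates stay bounded.

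Along the stated times, $I^*=I_1\le s_1^2/2\to0$. By Lemma 8, the posterior is $\eta$-separated with $\eta\to0$, so $s_k\to0$ for all $k$. Variances are nonincreasing, so this limit holds along all times. The events $\mathcal H_\ell(\zeta)$ then give $\hat\theta_t\to\theta$.

Along the stated times, Lemma 4(c) gives $\Gamma=O(s_1^2)$. The lower bound in Lemma 4(a), together with $I_k\le I^*\le s_1^2/2$, gives $\beta_k^2\le1+o(1)$. ∎

## C Proof of Theorem 2

By the proof of Corollary 1, every arm that is uniquely best for some parameter has $\gamma>1$.

### C.1 Part (a)

We use the argument behind the entropic van Trees inequality (Efroimovich, 1979). Let $u\in\mathcal U$ attain $D(\bar n)$. By Lemma 1, $u$ is bounded by a constant depending only on the arms.

Consider the derivative of the log posterior density in the direction $u$, evaluated at the true parameter. It equals the prior score plus $\sum_t\langle x_{a_t},u\rangle\varepsilon_t$, where $\varepsilon_t$ is the noise in round $t$. These terms are orthogonal, so the second moment of this derivative is at most

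$$C_\Pi+\sum_k\bar n_k\langle x_k,u\rangle^2=C_\Pi+T-D(\bar n).$$

On the support of $\Pi$, we have $V=\langle x_1,\vartheta\rangle$. Since $\langle x_1,u\rangle=1$, the score of the posterior density of $V$ is the conditional expectation of this derivative given $V$ and the history. Its expected Fisher information therefore obeys the same bound.

A density with Fisher information $\mathcal I$ has entropy at least $\frac12\ln(2\pi e/\mathcal I)$ (Stam, 1959). The conditional expected score of any forecast is at least the posterior entropy. By Jensen's inequality,

$$\int\mathcal E_T\,d\Pi\ge-T\ln\Big(1-\frac{D(\bar n)-C_\Pi}{T}\Big)\ge D(\bar n)-C_\Pi .$$

The second inequality of (a) is (7). ∎

### C.2 Part (b)

Let $z$ be the left-hand side of (b), which we may assume finite. For small $r$, take a prior $\Pi_r$ as in (a), supported within distance $r$ of $\theta$. By (a), along a subsequence realizing the limit inferior, $(\bar n_k/\ln T)_{k\ne1}$ converges to some $\alpha^r$. Let $\alpha$ be a limit point of $\alpha^r$ as $r\to0$. Since $D$ is lower semicontinuous, $D(\alpha)\le z$. It remains to show that $J(\alpha)\ge1$.

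Take $h\perp x_1$ such that $\theta+h$ has a unique best arm other than 1. For small $r$, part (a) applies both to $\Pi_r$ and to its translate by $h$. By uniform goodness and Markov's inequality, the event $\{N_1(T)\ge T/2\}$ has probability $1-o(1)$ under the first mixture and at most $T^{-1+o(1)}$ under the second.

The divergence between the two laws of the history is therefore at least $(1-o(1))\ln T$. By convexity and the chain rule, it is at most $\frac12\sum_{k\ne1}\bar n_k\langle x_k,h\rangle^2$. Hence

$$\tfrac12\sum_{k\ne1}\alpha_k\langle x_k,h\rangle^2\ge1.$$

Such vectors $h$ are dense in the constraint set of (1). Indeed, enlarging $h$ slightly makes arm 1 strictly suboptimal. Ties between other arms can then be broken within $x_1^\perp$, because the intercept prevents $x_j-x_k$ from being a multiple of $x_1$. So $J(\alpha)\ge1$. ∎

### C.3 Part (c)

We adapt the phased scheme of Lattimore and Szepesvári (2017).

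**Preparation.** The function $D^*$ is continuous on $\Theta^\circ$. Indeed, multiplying the gaps by factors in $[1-\delta,1+\delta]$ multiplies $J$ by a factor in $[(1-\delta)^2,(1+\delta)^2]$.

At each point of $\Theta^\circ$, choose a strictly feasible allocation whose deficit is within $\epsilon/2$ of $D^*$. Complete it with the weight and the radius given by Lemma 5. Shrink the radius so that $D^*$ varies by at most $\epsilon/2$ on the ball, and so that it is at most 1 and at most half the distance to the complement of $\Theta^\circ$.

By compact exhaustion, we can extract centres $\theta_i$ with the following property. Their open balls of radius $r_i/3$ cover $\Theta^\circ$, and each compact subset meets only finitely many of these balls. Write $r_i$, $\alpha^i$ and $b_i$ for the corresponding radii, allocations and best arms.

**The strategy.** Each stage uses fresh samples.

1. Pull every arm $\lceil\sqrt{\ln T}\rceil$ times. Take the first $i$ for which the least-squares estimate is within $r_i/3$ of $\theta_i$. If there is none, or if $\max_k\alpha_k^i>\ln T$, go to stage 3.
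2. Pull each arm $k$ exactly $\lceil\alpha_k^i\ln T\rceil$ times. If the new estimate is within $r_i$ of $\theta_i$, accept $b=b_i$ and go to stage 4.
3. Pull every arm $\lceil\ln^2T\rceil$ times, and let $b$ be the arm with the largest sample mean.
4. Pull $b$ in the remaining $T'$ rounds.

On acceptance, let $H_2$ be the precision of the stage 2 estimate of $\mu_b$. Otherwise, let $H_2=0$. Set $H=H_2+T'$. Let $\hat v$ be the average of the stage 2 and stage 4 estimates of $\mu_b$, with weights $H_2/H$ and $T'/H$. The forecast $f_T$ is the mixture of $\mathcal N(\hat v,1/H)$, with weight $1-1/T$, and a standard Cauchy law, with weight $1/T$.

All the estimates below are uniform for $\theta$ in a compact subset of $\Theta^\circ$.

**Precision.** With probability $1-O(e^{-c\sqrt{\ln T}})$, stage 1 selects one of finitely many indices with $\|\theta-\theta_i\|\le2r_i/3$, and stage 2 accepts. In that case, (6) gives

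$$T-H\le(D^*(\theta)+\epsilon+o(1))\ln T.$$

In all cases, $0\le T-H=O(\ln^2T)$. Hence

$$T\,\mathbb E\ln(T/H)\le(D^*(\theta)+\epsilon+o(1))\ln T.\tag{25}$$

**Choosing a wrong arm.** Acceptance of a wrong arm requires stage 1 to fail. By Lemma 5, it also requires a fresh chi-squared variable with $d$ degrees of freedom to be at least $2\ln T$, which has probability $O((\ln T)^{d/2}/T)$. Stage 3 errs with probability $O(e^{-c\ln^2T})$. So $b$ is wrong with probability $o(1/(T\ln T))$.

**Estimation error.** Let $Z$ be the standardized error of the stage 2 estimate of $\mu_{b_i}$. Given stage 1, it is standard normal. Integrating over stage 4 gives

$$\mathbb E[H(\hat v-\mu_b)^2]=1+\mathbb E\big[(H_2/H)(Z^2-1)\big].$$

Given stage 1, the ratio $H_2/H$ vanishes on rejection and equals a constant of size $O(\ln^2T/T)$ on acceptance. Under the same conditioning,

$$\mathbb E[(Z^2-1)\mathbf 1_{\rm accept}]=\mathbb E[(1-Z^2)\mathbf 1_{\rm reject}]\le\mathbb P(\text{reject}).$$

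Therefore $\mathbb E[H(\hat v-\mu_b)^2]\le1+o(1/T)$.

**Conclusion.** Use the Gaussian component of $f_T$ when $b$ is correct, and the Cauchy component otherwise. This gives

$$-\ln f_T(\mu^*(\theta))\le\tfrac12\ln\frac{2\pi}{H}+\tfrac12H(\hat v-\mu_b)^2+\frac2T+C\ln T\cdot\mathbf 1_{b\text{ wrong}} .$$

Taking expectations yields $\mathcal E_T(\theta)\le T\,\mathbb E\ln(T/H)+O(1)$. Inequality (25) completes the proof. ∎
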